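# Sharp Sample Complexity Exponents for Active Reinforcement Learning with Lipschitz Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Roy, Kushwaha and Dukkipati (2026) study active offline reinforcement learning (RL) when the optimal value function lies in a reproducing kernel Hilbert space (RKHS) and the transitions are Lipschitz in total variation. They propose the rate $\tilde O(H^2/\epsilon^2)$, where $H=1/(1-\gamma)$. We determine how far such a guarantee can be taken. For $A$ actions, $L$-Lipschitz transitions on $[0,1]^d$, a Matérn kernel and polynomially small $\epsilon$, estimating the optimal return or planning online requires

$$\tilde\Omega\!\left(L^dA^{\kappa_d}H^2/\epsilon^2\right)$$

queries. Here $\kappa_d=d/4+3/2$ for even $d$, with an extra $1/(4d)$ for odd $d$. Two algorithms show that none of the four exponents can be raised. The state dimension therefore enters the exponent of the number of actions, while the exponents of accuracy and horizon remain two. The information gain of the kernel appears in neither upper bound.

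## 1. Introduction

Logged data often miss the states that matter for control. Active offline RL lets the learner add a limited number of transitions at states of its choice. Roy et al. (2026) choose these states by maximizing the posterior variance of a Gaussian process (GP). Their Theorem 4.1 bounds the policy loss after $T$ queries using the horizon, the Lipschitz constant and the information gain. The number of actions does not appear.

That theorem fails as stated. Smoothness of the optimal value function does not reveal which action is optimal at an unvisited state, so no finite sample yields a good stored policy (Proposition 4.5). Two tasks remain meaningful under the same assumptions: estimating the optimal return, and acting well when queries are allowed at decision time. This leads to our question. *How many active queries do these tasks require?*

The answer comes from a conflict between actions and continuity. Each decision multiplies the number of reachable states by $A$. Those states must crowd together, and nearby states have almost the same transition law. The two effects balance after about $d/2$ decisions, which produces the exponent

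$$\kappa_d=1+\sum_{j\ge0}\Big(1-\frac{2j}{d}\Big)_+ . \tag{1}$$

For example, $\kappa_1=\kappa_2=2$, $\kappa_3=7/3$ and $\kappa_4=5/2$.

**Contributions.**

**(1)** We prove the lower bound $\tilde\Omega(L^dA^{\kappa_d}H^2/\epsilon^2)$ for all adaptive algorithms.

**(2)** We match its dependence on $L$, $A$ and $\epsilon$ up to logarithms, with an algorithm that works for every bounded continuous kernel.

**(3)** We match its exponents of $H$ and $\epsilon$ with a second algorithm that uses no kernel.

**(4)** We show that maximum-variance sampling needs $\Omega((H/\epsilon)^{2+d/\nu})$ queries to estimate the optimal return under a Matérn-$\nu$ kernel.

## 2. Related Work

Tabular sample complexity is linear in the number of state–action pairs (Azar et al., 2013). Learning a whole Lipschitz value function costs at least order $\epsilon^{-d-2}$, up to logarithms (Shah and Xie, 2018). Kernel Q-learning has rates governed by information gain and assumes RKHS structure of the transitions (Yeh et al., 2023). When only the optimal state-value function is linear in known features, TensorPlan has polynomial cost of degree $O(A)$ (Weisz et al., 2021), and exponential lower bounds hold when actions, features and horizon grow together (Weisz et al., 2022). Zanette (2021) separates fixed designs from adaptive ones by hiding rewards in a small region. Proposition 4.5(b) uses his idea.

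Planning at one state goes back to Kearns et al. (2002). Rust (1997) avoids the curse of dimensionality using known, regular transition densities. With samples alone, Beck et al. (2023) obtain cost $\epsilon^{-c}$, where $c$ may grow without bound as $\gamma\to1$. Syed and Wang (2023) approach the exponent two for nested expectations of fixed depth. A recent preprint (arXiv:2612.24076) finds an exponent growing with $\min\{d,H\}$ for a class containing deterministic dynamics. State-dependent deterministic dynamics are excluded by continuity in total variation. Another preprint (arXiv:2612.32437) studies how noise affects the one-value problem. We know these two only in part, and claim no priority for the bare rate $\epsilon^{-2-o(1)}$ at fixed $A$ and $H$.

Our tools include multilevel Monte Carlo and coarse-grid correction (Heinrich, 1998; Giles, 2008), recursion on accuracy (Grill et al., 2016), and kernel mean embeddings (Gretton et al., 2012). The lower bound uses a tree with a hidden rewarding leaf, as in Domingues et al. (2021), and reward shaping (Ng et al., 1999). To our knowledge, the exponent $\kappa_d$ and both bounds establishing it are new.

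## 3. Active Sampling with Kernel Surrogates

### 3.1 Preliminaries

Consider a discounted Markov decision process (MDP) on $\mathcal S=[0,1]^d$ with $A\ge2$ actions, rewards $r(s,a)$, transition laws $P_{s,a}$ and horizon $H\ge2$. The learner is given an initial state $s_0$, and $J^*=V^*(s_0)$. A query $(s,a)$ returns a noisy reward and a next state.

Write $\mu f=\int f\,d\mu$, and let $\|\mu\|_1$ be the total mass of $|\mu|$. The map $s\mapsto P_{s,a}$ is $L$-Lipschitz in this norm. The function $\mathrm{clip}$ projects onto $[0,1]$.

### 3.2 Kernel Modeling of Transition Differences

For a kernel $k$, put $\|\mu\|_*=\sup_{\|f\|_k\le1}\mu f$. The difference $\Delta$ between two nearby transition laws has small mass, but its empirical version $\hat\Delta$ may have mass two. We replace $\hat\Delta$ by a known signed measure of small mass that is close in $\|\cdot\|_*$. This *surrogate* integrates $V^*$ almost as $\Delta$ does, so its atoms need only rough value estimates.

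An *evaluator* of $f:\mathcal S\to[0,1]$ is a randomized procedure $\hat f(s,\xi)$ with root mean square (RMS) error at most $\xi$ at every $s$. It returns zero when $\xi\ge1$. To integrate $f$ against a signed measure $\mu$, we use

$$Y=\sum_{i\ge0:\,2^i\xi<1}\ \frac1{n_i}\sum_{t=1}^{n_i}\omega_{it}\Big[\hat f(S_{it},2^i\xi)-\hat f(S_{it},2^{i+1}\xi)\Big]. \tag{2}$$

Here $S_{it}\sim|\mu|/\|\mu\|_1$, and $\omega_{it}=\pm\|\mu\|_1$ carries the sign of $\mu$ at $S_{it}$. All draws and calls use independent randomness. If $\mu=0$, set $Y=0$.

### 3.3 Proposed Algorithm

For a large constant $C_0=C_0(d)$, set

$$\xi_*=\frac{\epsilon}{8H},\quad \beta=2^{1/\lceil2H\rceil},\quad M=\lceil\log_2(1/\xi_*)\rceil,\quad \Lambda=\lceil C_0H\log(LAH/\epsilon)\rceil .$$

Level zero partitions $\mathcal S$ into $G=\lceil2\sqrt dL\Lambda\rceil^d$ equal cubes. Each subsequent level halves every side. Let $U_\ell(s)$ be the level-$\ell$ cell containing $s$, and let $x_U$ be the center of a cell $U$.

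At level zero, put $\Delta_{U,a}=P_{x_U,a}$. At later levels, put $\Delta_{U,a}=P_{x_U,a}-P_{x_{U^-},a}$, where $U^-$ is the parent cell. At level $\ell$ we have $\|\Delta_{U,a}\|_1\le q_\ell$, with $q_0=1$ and $q_\ell=2^{-\ell}/\Lambda$ for $\ell\ge1$. By telescoping,

$$\Big\|P_{s,a}-\sum_{\ell=0}^M\Delta_{U_\ell(s),a}\Big\|_1\le\xi_*/\Lambda. \tag{3}$$

**Algorithm 1: Planning with stored surrogates.** At state $s$, start with an empty table and run VALUE$(s,\xi_*)$. Report its output, or play its maximizing action. In both routines, $\tau=\xi/\Lambda$.

VALUE$(s,\xi)$:

1. If $\xi\ge1$, return zero.
2. For each $a$, let $\hat r(a)$ average $\lceil\Lambda/\tau^2\rceil$ fresh rewards at $(s,a)$.
3. Set $\hat Q(a)=\hat r(a)+\gamma\sum_{\ell=0}^M\mathrm{ENTRY}(U_\ell(s),a,\xi)$.
4. Return $\mathrm{clip}\max_a\hat Q(a)$.

ENTRY$(U,a,\xi)$, for $U$ of level $\ell$:

1. If this entry is stored, return it.
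2. Form $\hat\Delta$ using $\lceil16\Lambda/\tau^2\rceil$ transitions from each law in $\Delta_{U,a}$.
3. Choose a finitely supported $\mu$ with $\|\mu\|_1\le q_\ell$ and $\|\mu-\hat\Delta\|_*\le2\tau$. Use zero if there is none.
4. Set $\xi^+=\beta\xi$ if $\ell=0$, and $\xi^+=2^\ell\xi$ otherwise.
5. Compute $8\Lambda+1$ copies of (2) with measure $\mu$, evaluator VALUE, accuracy $\xi^+$ and $n_i=144\Lambda^34^i$. Store and return their median.

The accuracy parameter increases along the recursion, so the algorithm terminates. Its values below one lie in $\Xi=\{\xi_*\beta^j:j\ge0\}\cap(0,1)$, and $|\Xi|\le\Lambda$.

## 4. Sample Complexity

### 4.1 Setting

We consider two tasks.

- An **estimator** makes at most $T$ queries. With probability at least $3/4$, it must return a number within $\epsilon$ of $J^*$.
- A **planner** is called at each state of a trajectory from $s_0$. It makes at most $T$ queries per call and may keep memory. Its expected return must be at least $J^*-\epsilon$.

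Let $N(\epsilon)$ be the least budget that works for every MDP satisfying the assumptions below. The three theorems hold for both tasks, with $\epsilon\le1/2$. We count queries and do not bound computation.

### 4.2 Assumptions

These are the assumptions of Roy et al., for finitely many actions and with the reward, norm and noise constants set to one.

**Assumption A1.** Rewards lie in $[0,1]$.

**Assumption A2.** The known kernel $k$ is continuous, $k(s,s)\le1$, and $\|V^*\|_k\le1$. In particular, $0\le V^*\le1$.

**Assumption A3.** For a known $L\ge2$, we have $\|P_{s,a}-P_{s',a}\|_1\le L\|s-s'\|_2$.

**Assumption A4.** Observed rewards carry independent $\mathcal N(0,1)$ noise.

Their Lipschitz condition across actions holds when the actions are placed at least one unit apart. Given the next state, our noisy reward is equivalent to their noisy Bellman target. Their Assumption A5, finite initial posterior variance, is automatic. Queries can simulate noisy data logged by a fixed behavior policy, so our lower bound also applies to the total of offline and active samples.

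### 4.3 Main Results

**Theorem 4.1 (Lower bound).** Let $k$ be a Matérn kernel. There are $c,L_0>0$ depending only on $d$, and $C=C(d,k)$, such that for $L\ge L_0$, $H\ge\log L$ and $\epsilon\le(LAH)^{-C}$,

$$N(\epsilon)\ \ge\ c\,\frac{L^d}{\log^2L}\,A^{\kappa_d}\,\frac{H^2}{\epsilon^2}.$$

For any kernel whose RKHS is dense in $C(\mathcal S)$, the same bound holds for all sufficiently small $\epsilon$.

**Theorem 4.2 (Sample complexity of Algorithm 1).** There is $C=C(d)$ such that, for every kernel in A2,

$$N(\epsilon)\ \le\ \frac{L^dA^{\kappa_d}}{\epsilon^2}\,\big(H\log(LAH/\epsilon)\big)^{C}.$$

The main difficulty is that Algorithm 1 recurses to depth of order $H\log(H/\epsilon)$, and each level can multiply the number of calls by $A$. Stored entries limit this growth. Calls can multiply further only by separating into finer cells, and finer cells need less accurate answers. Lemma B.3 shows that the worst balance is exactly (1).

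**Theorem 4.3 (Optimal horizon exponent).** For every $\alpha>0$,

$$N(\epsilon)\le C(\alpha,d,A)\,L^{2d}\,(H/\epsilon)^{2+\alpha}.$$

This holds even when A2 is replaced by $V^*\le1$.

Combining the theorems gives the following.

**Corollary 4.4 (Matérn kernel).** In the range of Theorem 4.1:

- If $H$ is at most polylogarithmic in $1/\epsilon$, then $N(\epsilon)=\tilde\Theta(L^dA^{\kappa_d}/\epsilon^2)$.
- If $A$ and $L$ are fixed, then $N(\epsilon)=(H/\epsilon)^{2+o(1)}$ as $\epsilon\to0$.

The exponents of $H$ and $\epsilon$ proposed by Roy et al. are thus the right ones for planning. Our last result explains why both their output requirement and their sampling rule had to change.

**Proposition 4.5 (Comparison with variance sampling).** Let $k$ be Matérn with smoothness $\nu$. There is $c=c(d,k)>0$ with the following properties.

(a) For every finite budget and every algorithm that outputs a policy with no further queries, some MDP satisfying A1–A4 has policy loss at least $c$ with probability at least $1/16$.

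(b) For $\epsilon\le c$, an estimator that fixes its queried states in advance needs at least $c(H/\epsilon)^{2+d/\nu}$ queries.

For $\nu>d/2$, the bound in Theorem 4.1 of Roy et al. tends to zero, which contradicts (a). Part (b) covers their sampling rule with an empty offline dataset, since GP variance under a fixed kernel does not depend on the observed targets.

## 5. Concluding Remarks

With Lipschitz transitions, active planning attains the Monte Carlo exponent in every fixed dimension. The unavoidable cost of dimension is $L^dA^{\kappa_d}$. The kernel helps by making small transition differences available for sampling.

Each exponent in Theorem 4.1 is sharp, but we have not attained all four with one algorithm. We also leave open whether Theorem 4.2 holds without a kernel assumption.

## References

- Azar, Munos and Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
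- Beck, Jentzen, Kleinberg and Kruse (2023). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.
- Domingues, Ménard, Kaufmann and Valko (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*.
- Giles (2008). Multilevel Monte Carlo path simulation. *Operations Research*.
- Gretton, Borgwardt, Rasch, Schölkopf and Smola (2012). A kernel two-sample test. *JMLR*.
- Grill, Valko and Munos (2016). Blazing the trails before beating the path: sample-efficient Monte-Carlo planning. *NeurIPS*.
- Heinrich (1998). Monte Carlo complexity of global solution of integral equations. *Journal of Complexity*.
- Kearns, Mansour and Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*.
- Ng, Harada and Russell (1999). Policy invariance under reward transformations. *ICML*.
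- Roy, Kushwaha and Dukkipati (2026). Sample efficient active algorithms for offline reinforcement learning. arXiv:2602.01260.
- Rust (1997). Using randomization to break the curse of dimensionality. *Econometrica*.
- Shah and Xie (2018). Q-learning with nearest neighbors. *NeurIPS*.
- Syed and Wang (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*.
- Weisz, Amortila, Janzer, Abbasi-Yadkori, Jiang and Szepesvári (2021). On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*.
- Weisz, Szepesvári and György (2022). TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*.
- Wendland (2005). *Scattered Data Approximation*. Cambridge University Press.
- Yeh et al. (2023). Sample complexity of kernel-based Q-learning. *AISTATS*.
- Zanette (2021). Exponential lower bounds for batch reinforcement learning. *ICML*.
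- *The cost of solving a discounted Bellman equation at one state* (2026). arXiv:2612.24076.
- *When does noise make optimal planning easier?* (2026). arXiv:2612.32437.

# Appendix

## A. Notation and Standard Facts

Unmarked norms of functions and tables are supremum norms. Write $\mathcal TV(s)=\max_a\{r(s,a)+\gamma P_{s,a}V\}$.

**(F1)** Suppose each of $R$ independent estimates, with $R$ odd, is within $t$ of a target with probability at least $3/4$. By Hoeffding's inequality, their median is within $t$ with probability at least $1-e^{-R/8}$.

**(F2)** For two MDPs with equal transitions, the Kullback–Leibler divergence between query transcripts is $\frac12\mathbb E\sum_t(r-r')^2(s_t,a_t)$, with expectation under the first MDP. By Pinsker's inequality, a test with both errors at most $1/4$ forces this divergence to be at least $1/2$.

**(F3)** For a Matérn-$\nu$ kernel, $\|f|_{\mathcal S}\|_k$ is at most a constant times the $L^2$-Sobolev norm of $f$ on $\mathbb R^d$ of order $\nu+d/2$ (Wendland, 2005, Chapter 10).

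**(F4)** The expected loss of any planner equals $\mathbb E\sum_t\gamma^t[V^*(s_t)-Q^*(s_t,a_t)]$, summed along its trajectory.

## B. Key Lemmas

The proofs are in Appendix D.

**Lemma B.1 (Surrogates).** Let $\Delta$ be a probability measure or a difference of two, with $\|\Delta\|_1\le q$. Form $\hat\Delta$ from $n\ge16\Lambda/\tau^2$ draws of each, where $\Lambda\ge1$. With probability at least $1-e^{-\Lambda}$, there is a finitely supported $\mu$ with $\|\mu\|_1\le q$ and $\|\mu-\hat\Delta\|_*\le2\tau$, and every such $\mu$ satisfies $|\mu V^*-\Delta V^*|\le3\tau$.

**Role:** This is the only use of the kernel in the upper bounds.

**Lemma B.2 (Multilevel integration).** If $\|\mu\|_1\le q$, the estimator (2) satisfies

$$|\mathbb EY-\mu f|\le q\xi,\qquad \operatorname{Var}Y\le9q^2\xi^2\sum_i4^i/n_i .$$

**Role:** Only a few states need accurate evaluation.

**Lemma B.3 (Counting calls).** Let $\bar A>1$, and let $F:\Xi\to[0,\infty)$ have $F(\xi_*)=1$. Suppose that for every $\xi'>\xi_*$ with $F(\xi')>0$, there are $\xi<\xi'$ in $\Xi$ and integers $i,\ell\ge0$ with

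$$\xi'\ge2^{i+\ell}\xi,\qquad F(\xi')\le\bar A\,4^i\min\{F(\xi),G2^{\ell d}\}. \tag{4}$$

Then $F(\xi)/\xi^2\le G\bar A^{\kappa_d-1}/\xi_*^2$ for all $\xi\in\Xi$.

**Role:** This gives the exponent of $A$ in Theorem 4.2.

For the last lemma, fix $q\le1/2$ and a finite grid $X$. Assume each state $s$ has a grid point $[s]$ with $\|P_{s,a}-P_{[s],a}\|_1\le q$ for all $a$. For a table $w(x,a)\in[0,1]$, define

$$\mathcal T_wV(s)=\mathrm{clip}\max_a\big\{r(s,a)+\gamma w([s],a)+\gamma(P_{s,a}-P_{[s],a})V\big\}.$$

This is a $q$-contraction. Let $V_w$ be its fixed point, and put

$$e(w)=\max_{x\in X,\,a}|P_{x,a}V_w-w(x,a)|,\qquad w^*(x,a)=P_{x,a}V^*.$$

**Lemma B.4 (Finite reduction).** We have

$$e(w)\le3\|w-w^*\|,\qquad \|V_w-V^*\|\le He(w),\qquad \mathcal TV_w\ge V_w-e(w).$$

**Role:** A table whose size is independent of $H$ and $\epsilon$ controls the Bellman error everywhere.

## C. Proofs of the Main Theorems

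### C.1 Proof of Theorem 4.1

**Step 1: Embedding a tree.** Put $m=\lceil d/2\rceil$ and

$$b=\Big\lfloor d\log_2\frac{L}{24(m+1)}\Big\rfloor,\qquad K=b+m.$$

Choose $L_0$ so that $b\ge1$. Take a tree of depth $K$ whose first $b$ branchings are binary and whose last $m$ are $A$-ary. Give a node $v$ the weight $q_v=1$ at depth at most $b$, and $q_v=A^{-j/d}$ at depth $b+j$. Add a start node and a sink, both of weight one.

At most $3\cdot2^bA^j$ nodes have weight $A^{-j/d}$. Cut the cube into $m+1$ equal slabs, indexed by $j=0,\dots,m$. Slab $j$ contains at least

$$\Big\lfloor\frac{LA^{j/d}}{4(m+1)}\Big\rfloor^d\ge\Big(\frac{L}{8(m+1)}\Big)^dA^j\ge3\cdot2^bA^j$$

disjoint open balls of radius $2A^{-j/d}/L$. We can therefore identify the nodes with centers of disjoint balls of radii $2q_v/L$. Let $s_0$ be the start node.

Define $\mathrm{next}(v,a)$ as follows. At an internal node, it maps the actions onto the children. At a leaf it is the root, and at the sink it is the sink. At the start it is the sink for action 1 and the root for the other actions. Set

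$$\phi_v(s)=\big(q_v-\tfrac L2\|s-v\|_2\big)_+,\qquad P_{s,a}=\delta_{\rm root}+\sum_v\phi_v(s)\big(\delta_{\mathrm{next}(v,a)}-\delta_{\rm root}\big).$$

The balls are disjoint, so $\sum_v|\phi_v(s)-\phi_v(s')|\le\frac L2\|s-s'\|_2$. This proves A3.

**Step 2: Hiding a reward.** There are $n=2^bA^{m+1}$ leaf–action pairs $i=(v,a')$. Define

$$p=\prod_{j=0}^{m-1}A^{-j/d},\qquad g=\frac{p\gamma^KH}{K+1},\qquad u_i(s,a)=\mathbf 1\{a=a'\}\frac{\phi_v(s)}{q_v}.$$

Then $\sum_iu_i^2\le1$. Let $r_0(s,a)=\frac{\gamma g}{2}\phi_{s_0}(s)\mathbf 1\{a=1\}$ and $r_i=r_0+u_i$. Write $V_i,Q_i$ for the optimal values, including $i=0$.

Under $r_0$, the root has value zero. Under $r_i$, an attempt to reach the chosen leaf from the root succeeds with probability $p$. Every attempt returns to the root within $K+1$ steps. Hence

$$V_i({\rm root})\ge\frac{p\gamma^K}{1-\gamma^{K+1}}\ge g.$$

At $s_0$, action 1 is worth $\gamma g/2$ in every instance. The other actions are worth zero under $r_0$ and at least $\gamma g$ under $r_i$. Thus $V_i(s_0)-V_0(s_0)\ge g/4$, and a wrong first action always loses at least $g/4$.

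Since $K=O_d(\log L)$, $H\ge\log L$ and $\gamma\ge e^{-2/H}$, we also have $g\ge c_d\,pH/\log L$.

**Step 3: Entering the RKHS.** Set $\zeta=\min\{g/16,1/(4\sqrt n)\}$. For each $i$, including zero, choose $W_i$ in the RKHS such that $e_i=W_i-V_i-H$ has $\|e_i\|\le\zeta$.

We have $V_i\le H^2$, and the Bellman equation shows that $V_i$ is Lipschitz with constant $L'=LAH+LH^2$. So $W_i$ exists whenever the RKHS is dense.

For a Matérn kernel, extend $V_i+H$ to $\mathbb R^d$ by projection onto the cube. Mollify at radius $\zeta/L'$, and multiply by a fixed smooth cutoff equal to one on the cube. Derivatives of order $j$ are bounded by $C_jH^2(L'/\zeta)^j$. Since $1/\zeta$ is polynomially bounded in $LAH$, (F3) gives $\|W_i\|_k\le(LAH)^{C'}$.

With $\lambda=32\epsilon/g$, define the final rewards

$$\tilde r_i(s,a)=\lambda\big[1+r_i(s,a)+e_i(s)-\gamma P_{s,a}e_i\big].$$

Because $1+\gamma H=H$,

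$$\tilde r_i(s,a)+\gamma P_{s,a}(\lambda W_i)=\lambda\big[Q_i(s,a)+H+e_i(s)\big].$$

Maximizing over $a$ shows that the optimal value is exactly $\lambda W_i$. Moreover, $0\le\tilde r_i\le\lambda(H+2)$. Thus A1 and A2 hold for small $\epsilon$, and $\epsilon\le(LAH)^{-C}$ suffices in the Matérn case.

A wrong first action now loses at least $8\epsilon$. The optimal returns of instances $i$ and zero differ by at least $\lambda(g/4-2\zeta)\ge4\epsilon$.

**Step 4: Concluding the bound.** A valid estimator distinguishes instance zero from each instance $i$ with errors at most $1/4$. By (F4), so does the first action of a valid planner. We have $|\tilde r_i-\tilde r_0|\le\lambda(u_i+4\zeta)$. Averaging (F2) over $i$ gives

$$\frac12\le\lambda^2\,\mathbb E_0\sum_{t\le T}\Big(\frac1n\sum_iu_i(s_t,a_t)^2+16\zeta^2\Big)\le\frac{2\lambda^2T}{n}.$$

Therefore $T\ge ng^2/(4096\epsilon^2)$. Finally, $np^2=2^bA^{\kappa_d}$ by (1), and $2^b\ge c_dL^d$. ∎

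### C.2 Proof of Theorem 4.2

**Step 1: Accurate entries give accurate values.** Call an entry *accurate* if it is within $q_\ell\xi^++4\tau$ of $\Delta_{U,a}V^*$. The product $q_\ell\xi^+$ equals $\beta\xi$ at level zero and $\tau$ at other levels.

Fix accurate entries at accuracy $\xi$. The expected maximum of $A$ squared standard Gaussians is $O(\log 2A)$, so $\max_a|\hat r(a)-r(s,a)|$ has RMS at most $\tau$. By (3), the RMS of $\max_a|\hat Q(a)-Q^*(s,a)|$ is at most

$$\gamma\beta\xi+(5M+6)\tau\le\xi. \tag{5}$$

Here we used $\gamma\beta\le1-1/(2H)$ and $\Lambda\ge2H(5M+6)$. This holds at every state.

**Step 2: All entries are accurate.** Give each possible entry an independent random seed. The seed supplies its transitions, its draws in (2), and the rewards in the VALUE calls it makes directly. An entry is a function of its seed and of entries with larger $\xi$. For the analysis, we may therefore fill the whole table in decreasing order of $\xi$.

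Condition on the entries with larger $\xi$, and suppose they are accurate. By Step 1, VALUE is an evaluator of $V^*$ at those accuracies, and its calls use independent randomness. Lemma B.1 bounds the surrogate error by $3\tau$, except with probability $e^{-\Lambda}$. Given the surrogate, Lemma B.2 bounds the bias by $q_\ell\xi^+$ and the variance by

$$9(2\Lambda\tau)^2\frac{\Lambda}{144\Lambda^3}=\frac{\tau^2}{4}.$$

Chebyshev's inequality and (F1) show that the entry is accurate with probability at least $1-2e^{-\Lambda}$.

There are at most $2\Lambda AG2^{Md}$ entries. For large $C_0$, all are accurate with probability at least $1-\xi_*$. By (5), the estimator fails with probability at most $\xi_*+(\xi_*/\epsilon)^2<1/4$. Each planned action has expected gap at most $3\xi_*$. By (F4), the planner loses at most $3H\xi_*\le\epsilon$.

**Step 3: Counting calls.** Let $F(\xi)$ count the calls to VALUE at accuracy $\xi$ in the actual execution. At most $A\min\{F(\xi),G2^{\ell d}\}$ entries of level $\ell$ and accuracy $\xi$ are computed. Each makes at most $9\Lambda\cdot2n_i=2592\Lambda^44^i$ calls at accuracy $2^i\xi^+$.

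For a given $\xi'$, at most $\Lambda^2$ pairs $(\ell,i)$ contribute, and each determines $\xi$. Taking the largest contribution proves (4) with $\bar A=2592\Lambda^6A$.

**Step 4: Counting queries.** Charge each entry's transitions to the VALUE call that first requests it. A call at accuracy $\xi$ is then charged $O(A\Lambda^4/\xi^2)$ queries, including its rewards. By Lemma B.3, every execution uses at most

$$O(A\Lambda^4)\sum_{\xi\in\Xi}\frac{F(\xi)}{\xi^2}\le O(A\Lambda^5)\,\frac{G\bar A^{\kappa_d-1}}{\xi_*^2}$$

queries. Substituting $G$, $\bar A$ and $\xi_*$ proves the theorem. ∎

### C.3 Proof of Theorem 4.3

It suffices to prove the exponent $2+3\alpha$ for $0<\alpha\le1$.

**Step 1: The price of one backup.** Say that a family $f_w:\mathcal S\to[0,1]$ has *price* $c\ge1$ if it has evaluators using at most $c\xi^{-2-\alpha}$ queries, and the queries do not depend on $w$. One set of observations then serves every $w$.

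Apply (2) with $\mu=P_{x,a}$ and $n_i=\lceil2^{(2+\alpha/2)i}\rceil$, drawing each $S_{it}$ with one query. Lemma B.2 gives RMS error $O_\alpha(\xi)$. The cost is at most

$$\sum_i3n_i\,c\,(2^i\xi)^{-2-\alpha}=O_\alpha(c\,\xi^{-2-\alpha}).$$

After rescaling $\xi$, we can estimate $P_{x,a}f_w$ with RMS error $\xi$ at the same order of cost.

Now estimate each of the $3A$ unknown terms in $\mathcal T_wf_w(s)$ with RMS error $\xi/(3A)$. This shows that $\mathcal T_wf_w$ has price $\Gamma c$, where $\Gamma=\Gamma(\alpha,A)\ge2$ does not depend on the grid.

**Step 2: Choosing the grid.** Take $q=\Gamma^{-1/\alpha}$, so that $|X|\le C(\alpha,d,A)L^d$ suffices. Set $\xi=\epsilon/(23H)$ and $D=\lceil\log\xi/\log q\rceil$. The functions $f_w=\mathcal T_w^D0$ satisfy $\|f_w-V_w\|\le\xi$ and have price $\Gamma^D\le\Gamma\xi^{-\alpha}$.

**Step 3: Finding a table.** Let $\mathcal W$ consist of the tables whose entries are multiples of $\xi$. Then $|\mathcal W|\le(2/\xi)^{|X|A}$.

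For every $(x,a)$, take the median of $R=O(|X|A\log(1/\xi))$ independent estimates of $P_{x,a}f_w$, each with RMS error $\xi$. By (F1) and a union bound, with probability at least $1-\xi$ all medians are within $2\xi$, simultaneously for $w\in\mathcal W$. They therefore determine every $e(w)$ within $3\xi$.

Some table has $e(w)\le3\xi$ by Lemma B.4. A minimizer $\hat w$ of the estimated defect thus has $e(\hat w)\le9\xi$. The cost is at most $C(\alpha,d,A)L^{2d}\xi^{-2-3\alpha}$.

**Step 4: Estimating and acting.** On this event, $\|V_{\hat w}-V^*\|\le9H\xi$. Evaluate $f_{\hat w}(s_0)$ afresh with RMS error $\xi$. With overall probability at least $1-\xi-1/9>3/4$, the result is within $9H\xi+4\xi\le\epsilon$ of $J^*$.

The planner computes $\hat w$ in its first call and keeps it. At each state it estimates every $r(s,a)+\gamma P_{s,a}f_{\hat w}$ with RMS error $\xi/A$ and plays a maximizer. This fits within the same order of budget. Given $\hat w$ with $e(\hat w)\le9\xi$, the resulting randomized policy $\pi$ satisfies

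$$\mathbb E_{a\sim\pi(s)}\big[r(s,a)+\gamma P_{s,a}V_{\hat w}\big]\ge\mathcal TV_{\hat w}(s)-4\xi\ge V_{\hat w}(s)-13\xi .$$

Iterating gives $V^\pi\ge V_{\hat w}-13H\xi\ge V^*-22H\xi$. The failure event adds at most $\xi$ to the expected loss. ∎

## D. Full Proofs

### D.1 Proof of Lemma B.1

The reproducing property gives $\|\mu\|_*=\|\int k(\cdot,s)\,\mu(ds)\|_k$. Independence and $k(s,s)\le1$ imply $\mathbb E\|\hat\Delta-\Delta\|_*\le2/\sqrt n\le\tau/2$. Changing one of the at most $2n$ draws changes this norm by at most $2/n$. McDiarmid's inequality yields

$$\Pr(\|\hat\Delta-\Delta\|_*>\tau)\le e^{-n\tau^2/16}\le e^{-\Lambda}.$$

For existence we use Maurey's sampling argument; the case $\Delta=0$ is trivial. Draw $t$ points from $|\Delta|/\|\Delta\|_1$ and give them weights $\pm\|\Delta\|_1/t$ according to the sign of $\Delta$. The resulting measure has mass at most $q$, and its mean squared $\|\cdot\|_*$-distance from $\Delta$ is at most $q^2/t$. For large $t$, some realization is within $\tau/2$ of $\Delta$.

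Both claims now follow from the triangle inequality and $\|V^*\|_k\le1$. By continuity of $k$, rational atoms and weights suffice, so the algorithm can select measurably from a fixed countable list. ∎

### D.2 Proof of Lemma B.2

The expectations in (2) telescope to $\int\mathbb E\hat f(s,\xi)\,\mu(ds)$, which is within $q\xi$ of $\mu f$. Each weighted difference at level $i$ has second moment at most $q^2(2^i\xi+2^{i+1}\xi)^2=9q^24^i\xi^2$. Independence gives the variance bound. ∎

### D.3 Proof of Lemma B.3

Define

$$\psi(y)=\int_0^y\min\{\lfloor t\rfloor/d,\ 1/2\}\,dt .$$

This function is nondecreasing and $\frac12$-Lipschitz. Since $\int_v^{v+1}\lfloor t\rfloor\,dt=v$, it satisfies $\psi(v+1)\le\psi(v)+v/d$ for $v\ge0$.

Put $y(\xi)=\max\{0,\log_{\bar A}(F(\xi)/G)\}$ and $z(\xi)=\log_{\bar A}(\xi/\xi_*)$. We prove $\psi(y(\xi))\le z(\xi)$ by induction on $\xi$. The claim is immediate when $y(\xi)=0$, which includes $\xi_*$.

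For the inductive step, use (4) and set $\theta=\log_{\bar A}2$ and $v=\min\{y(\xi),d\ell\theta\}$. Then

$$y(\xi')\le1+v+2i\theta,\qquad z(\xi')\ge z(\xi)+v/d+i\theta .$$

Consequently,

$$\psi(y(\xi'))\le\psi(v)+v/d+i\theta\le z(\xi)+v/d+i\theta\le z(\xi').$$

It follows that at every accuracy,

$$y-2z\le y-2\psi(y)=\int_0^y\big(1-2\lfloor t\rfloor/d\big)_+\,dt\le\kappa_d-1 .$$

Exponentiating proves the lemma. ∎

### D.4 Proof of Lemma B.4

The Bellman equation gives $\mathcal T_{w^*}V^*=V^*$. Hence $\|V_w-V^*\|\le\|w-w^*\|+q\|V_w-V^*\|$, so $\|V_w-V^*\|\le2\|w-w^*\|$. This proves the first claim.

At $V=V_w$, the expressions maximized in $\mathcal T_w$ and $\mathcal T$ differ by at most $e(w)$. Therefore

$$\|V_w-\mathrm{clip}\,\mathcal TV_w\|\le e(w).$$

The map $\mathrm{clip}\,\mathcal T$ is a $\gamma$-contraction fixing $V^*$, which gives the second claim. Since $\mathcal TV_w\ge0$, clipping cannot increase it, which gives the third. ∎

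### D.5 Proof of Proposition 4.5

(a) By (F3), some constant function $\lambda\in(0,1]$ has RKHS norm at most one. Let every transition be uniform on $\mathcal S$. For a budget $T\ge1$, divide the cube into $2T$ cells of equal volume and label them independently and uniformly with action 1 or 2. Pay $\lambda(1-\gamma)$ for matching the label and zero otherwise. Then $V^*\equiv\lambda$.

At least half the cells are never queried. In each of them, the output policy misses the label with probability at least $1/2$. Its expected loss is therefore at least $\gamma\lambda/4\ge\lambda/8$. The loss never exceeds $\lambda$, so for some labeling it is at least $\lambda/16$ with probability at least $1/16$.

(b) Send every state–action pair to one point $\theta$. Compare $r=0$ with $r(s,a)=t\chi((s-\theta)/h)$, where $t=6\epsilon/H$. Here $\chi$ is a fixed smooth $[0,1]$-valued bump supported in the unit ball, with $\chi(0)=1$.

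In the second MDP, $V^*=r+\gamma Ht\ge3\epsilon$. By (F3), $\|V^*\|_k\le Cth^{-\nu}+C\epsilon$ for $h\le1$. This is at most one when $h=(2Ct)^{1/\nu}$ and $\epsilon$ is small.

The queried states do not depend on $\theta$. Averaging (F2) over uniform $\theta$ gives $1\le t^2T(2h)^d$. Hence $T\ge c(H/\epsilon)^{2+d/\nu}$. ∎
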